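# A Short Proof of the Regret Bounds for Explore, Refine, then Commit

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pandey and Kumar [2026] determined how the smallest variance $\sigma_{\min}^2$ affects the regret of multi-group mean estimation. With a constant number of arms and a budget of $T$ samples, the regret is $\tilde\Theta((\log\sigma_{\min}^{-1})^{1/2}T^{-3/2})$ for subgaussian rewards, $\tilde\Theta(\sigma_{\min}^{-1}T^{-3/2})$ under a fourth moment bound, and $\tilde\Theta(T^{-3/2})$ under hypercontractivity of order four. We give a short, self-contained proof of these upper and lower bounds, and of their upper bounds for every moment order $k>2$. The dependence on all parameters is preserved, including the horizon from which the bounds apply. One confidence bound and one deterministic allocation lemma serve all the reward classes. The lower bounds follow from an exact identity for the regret and the Cauchy–Schwarz inequality. The proof also shows that three batches suffice for every class once $T$ is polynomially large.

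## 1 INTRODUCTION

In active learning, the data seen so far decide where the next samples are taken. A basic example is multi-group mean estimation, in which an agent divides $T$ samples among $G$ distributions so that the least accurate sample mean is as accurate as possible. The best division is proportional to the variances, which the agent must learn from the same samples.

Antos et al. [2008] introduced the problem and obtained regret $\tilde O(T^{-3/2})$ for bounded rewards. Carpentier et al. [2011] treated subgaussian rewards with upper confidence bounds and asked whether the regret must grow as $\sigma_{\min}$ shrinks. Aznag et al. [2025] analyzed a fully sequential policy for general confidence widths by a fixed-point argument. Aznag et al. [2026] proved local minimax lower bounds using an $\ell_1$ geometry on allocations and a random matrix construction.

Policies that pull arms in batches are easier to run in parallel. Wei et al. [2025] gave such policies for subgaussian rewards, with bounds polynomial in $\sigma_{\min}^{-1}$. Pandey and Kumar [2026] obtained the sharp dependence on $\sigma_{\min}$ with their *explore-refine-then-commit* policy, whose three phases resemble the triple sampling of Hall [1981]. Their proof builds empirical confidence intervals class by class, analyzes the allocation in five settings, and derives the lower bounds through a reduction to variance testing.

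We reprove their main theorems (Theorems 4–9, 11 and 12 of that paper). The statements, the sampling schedule and the three-point hard instances are theirs. The proof becomes simpler in three places.

1. **Estimation.** Each reward class is described by one function $h$ of the standard deviation. Inverting the increasing map $s\mapsto s-\eta h(s)$ gives a confidence bound of width $4\eta h(\sigma)$. We never have to substitute an estimate into an error bound and control the resulting terms.
2. **Allocation.** The earlier proof solves an implicit inequality for the length of the exploration phase and carries the answer through the later phases. All that is needed is that exploration finds each variance within a constant factor, and a scaling inequality shows that it does. For the same reason, the stopping rule can be replaced by a pilot of fixed length.
3. **Lower bounds.** On every run, a ratio of two pull counts lies within $T$ times the regret of the unknown variance. We apply Cauchy–Schwarz directly to one event about this ratio. No simulated test or separate testing theorem is needed, and Gaussian rewards are a special case.

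| Step | Pandey and Kumar [2026] | This paper |
|---|---|---|
| Confidence bounds | Theorems 1–3, Lemmas 7–11 and 19 | Lemmas 1 and 2 |
| Allocation | Lemmas 12–18 and 20–41 | Lemma 3 |
| Lower bound argument | Theorems 10, 15, 16, Lemmas 42–45 | Lemma 4 |

*Table 1: Auxiliary results in the two proofs. None of those in the middle column is assumed here.*

Section 2 fixes notation and Section 3 constructs the confidence bound. Sections 4 and 5 state the upper and lower bounds. Section 6 proves the upper bounds, and Section 7 concludes. The remaining proofs are in Appendices A and B. Apart from textbook inequalities, we use only the von Bahr–Esseen inequality, which is needed only when $k<4$.

## 2 PROBLEM SETUP AND PRELIMINARIES

**Notation.** We write $[G]=\{1,\dots,G\}$, and $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$ for a random variable $Y$. Constants in $O(\cdot)$ are universal.

**Problem Setup.** There are $G\ge2$ arms. Arm $i$ has centered reward $Y_i$ and variance $\sigma_i^2>0$, and both its mean and its variance are unknown. Let $\Sigma=(\sigma_1,\dots,\sigma_G)$, $S=\|\Sigma\|_2^2$ and $\sigma_{\min}=\min_i\sigma_i$. We regard all rewards as drawn independently in advance, so that a pull reveals the next entry in that arm's list.

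**Objective.** A policy that pulls arm $i$ a total of $n_i$ times, with $\sum_i n_i=T$, has cost $\max_i\sigma_i^2/n_i$. The best fractional allocation makes these ratios equal, so it is $n_i^*=\sigma_i^2T/S$. The regret is
$$\mathrm{Reg}=\max_{i\in[G]}\frac{\sigma_i^2}{n_i}-\frac ST\ \ge 0 .$$

**Distributional Assumptions.** All arms lie in one of the following classes, whose parameters the agent knows.

**Definition 1** (Reward classes). *Let $k>2$. A centered variable $Y$ is $\nu^2$-subgaussian if $\mathbb Ee^{tY}\le e^{\nu^2t^2/2}$ for all real $t$. It has $k$-th moment bounded by $\mu_k$ if $\mathbb E|Y|^k\le\mu_k$. It is $(k,C_k)$-hypercontractive if $\|Y\|_k\le C_k\|Y\|_2$.*

The upper bounds use these assumptions only through the next definition.

**Definition 2** (Envelope). *Let $2<q\le4$ and $K\ge0$. A function $h:(0,\infty)\to(0,\infty)$ is a $(q,K)$-envelope if $h(s)-Ks$ is nonincreasing and*
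$$\|Y_i\|_q^2\le\sigma_i\,h(\sigma_i)\qquad\text{for all }i\in[G].$$

Throughout, $p=1-2/q\in(0,1/2]$. Since $\|Y_i\|_q\ge\sigma_i$, every envelope satisfies $h(\sigma_i)\ge\sigma_i$.

## 3 VARIANCE ESTIMATORS

We first record an envelope for each class. Up to constants, these moment inequalities appear in Pandey and Kumar [2026]. We obtain both nontrivial cases from Jensen's inequality.

**Lemma 1** (Envelopes). *The following functions are $(q,K)$-envelopes.*

| Class | $q$ | $K$ | $h(s)$ |
|---|---|---|---|
| $\nu^2$-subgaussian | $4$ | $0$ | $4\nu\sqrt{\log(e\nu/\min\{s,\nu\})}$ |
| $k$-th moment at most $\mu_k$, $k\ge4$ | $4$ | $0$ | $(\mu_k/s^2)^{1/(k-2)}$ |
| $k$-th moment at most $\mu_k$, $2<k<4$ | $k$ | $0$ | $\mu_k^{2/k}/s$ |
| $(k,C_k)$-hypercontractive | $\min\{k,4\}$ | $C_k^2$ | $C_k^2s$ |

Fix an envelope $h$, and set
$$B=\lceil\log_2(GT^3)\rceil,\qquad \eta_n=100\,(B/n)^p\quad\text{for real } n>0.$$
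We use the standard median-of-means estimator [Bubeck et al., 2013] on paired samples, as Pandey and Kumar do for $k\le4$. From the first $n\ge2B$ rewards of arm $i$, form $B$ blocks of $\lfloor n/(2B)\rfloor$ disjoint pairs $(X,X')$. Average $(X-X')^2/2$ within each block, and let $\hat\sigma_{i,n}^2$ be a median of the $B$ averages.

The upper confidence bound is the largest standard deviation consistent with this estimate:
$$\bar\sigma_{i,n}=\sup\{s>0:\ s-\eta_nh(s)\le\hat\sigma_{i,n}\},\qquad \sup\emptyset=0. \tag{1}$$

**Lemma 2** (Confidence bound). *Let $r\ge2B$ satisfy $K\eta_r\le1/2$. With probability at least $1-T^{-2}$,*
$$\sigma_i\le\bar\sigma_{i,n}\le\sigma_i+4\eta_nh(\sigma_i)\qquad\text{for all }i\in[G]\text{ and }r\le n\le T.$$

Both lemmas are proved in Appendix A. Inverting a deviation bound is a classical device [Wilson, 1927]. For linear $h$, it gives a multiplicative bound of the kind used under a kurtosis assumption by Catoni [2012] and Lattimore [2017]. Working with standard deviations instead of variances follows Carpentier et al. [2011].

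## 4 ALGORITHMS

Fix an integer pilot size $r\ge2$ with $T\ge2Gr$, and let $T'=T-Gr$. At any moment, the current *plan* is the vector
$$\mathrm{Plan}_i=\frac{\bar\sigma_i^2}{\sum_j\bar\sigma_j^2}\,T',$$
where each $\bar\sigma_j$ uses all samples of arm $j$ seen so far. If the denominator vanishes, the plan is uniform. To *raise* an arm to $x$ is to pull it until it has at least $x$ samples.

> **Algorithm 1: ExploreRefineThenCommit**
>
> 1. *Explore.* Pull every arm $r$ times. Set $m\leftarrow r$ and $c\leftarrow\mathrm{Plan}$.
> 2. *Explore further (optional).* While $\min_i\mathrm{Plan}_i\ge4m$: set $c\leftarrow\mathrm{Plan}$, pull every arm once, and set $m\leftarrow m+1$.
> 3. *Refine.* Raise each arm $i$ to $c_i/2$. Set $f\leftarrow\mathrm{Plan}$.
> 4. *Commit.* If $f_i\ge c_i/2$ for all $i$, raise each arm $i$ to $f_i$. Otherwise raise each arm $i$ to $c_i$.
> 5. Spend any remaining pulls arbitrarily.

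We call $c$ the coarse plan and $f$ the fine plan. With line 2, this is the schedule of Algorithm 1 of Pandey and Kumar [2026]. Without line 2, it is the three-batch schedule of their Algorithms 2 and 3. Apart from numerical constants, we make two changes: we use the confidence bound (1), and we always reserve $Gr$ pulls so that counts can be rounded up. Remark 1 shows that the allocation argument does not depend on either change.

**Lemma 3** (Allocation). *Algorithm 1 never exceeds its budget. Suppose that*
$$\sigma_i^2\le\bar\sigma_{i,n}^2\le\sigma_i^2+w_i(n)\qquad\text{for all }i\in[G]\text{ and }r\le n\le T,$$
*where $w_i(n)$ is nonincreasing and $n\,w_i(n)$ is nondecreasing on $(0,\infty)$. Let $M\ge 2$ be an integer with $w_i(M)\le\sigma_i^2/4$ for all $i$. Assume that either*

*(a) $r\ge M$, or*

*(b) line 2 is used and $\min_in_i^*\ge10M$.*

*Then*
$$\mathrm{Reg}\le\frac2T\sum_{i\in[G]}w_i\big(\max\{M,n_i^*/5\}\big)+\frac{2GrS}{T^2}.$$

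For the confidence bound (1), the relevant quantities are
$$M=\Big\lceil B\max_i\Big(\frac{4000\,h(\sigma_i)}{\sigma_i}\Big)^{1/p}\Big\rceil \tag{2}$$
and
$$\Lambda=\frac1T\sum_i\sigma_ih(\sigma_i)\Big(\frac B{n_i^*}\Big)^p=\frac{B^p\|\Sigma\|_2^{2p}}{T^{1+p}}\sum_i\sigma_i^{1-2p}h(\sigma_i). \tag{3}$$
Note that $M\ge2B$ and that $M$ grows only logarithmically with $T$.

**Theorem 1** (General upper bound). *Let $h$ be a $(q,K)$-envelope, and let $r\ge2B$, $K\eta_r\le1/2$ and $T\ge2Gr$. Suppose that (a) or (b) holds for the $M$ in (2). Then, both with probability at least $1-T^{-2}$ and in expectation, Algorithm 1 has regret*
$$O\big(\Lambda+GrS/T^2\big).$$

The bounds in the next two theorems hold in the same two senses.

### 4.1 SUBGAUSSIAN AND MOMENT-BOUNDED REWARDS

**Theorem 2** (Pandey and Kumar [2026], Theorems 4–6). *Run Algorithm 1 with line 2, with $r=2B$, and with $h$ from Lemma 1. Suppose that $T\ge10MS/\sigma_{\min}^2$.*

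*(i) For $\nu^2$-subgaussian rewards, the regret is*
$$O\Big(\frac{\sqrt{\log(GT)}\,\|\Sigma\|_2}{T^{3/2}}\;\nu\sum_i\sqrt{\log\frac{e\nu}{\sigma_i}}\Big).$$

*(ii) For $k$-th moment bounded by $\mu_k$ with $k\ge4$, the regret is*
$$O\Big(\frac{\sqrt{\log(GT)}\,\|\Sigma\|_2}{T^{3/2}}\;\mu_k^{1/(k-2)}\sum_i\sigma_i^{-2/(k-2)}\Big).$$

*(iii) For $k$-th moment bounded by $\mu_k$ with $2<k<4$, and $p=1-2/k$, the regret is*
$$O\Big(\frac{\log^p(GT)\,\|\Sigma\|_2^{2p}}{T^{1+p}}\;\mu_k^{2/k}\sum_i\sigma_i^{-2p}\Big).$$

The original theorems are stated for sufficiently large $T$. Our explicit condition has the same order as the thresholds in Lemmas 17, 25 and 32 of that paper. With a different polynomial threshold, the stopping rule can be dropped.

**Corollary 1** (Three batches). *The bounds of Theorem 2 also hold without line 2, provided that $r=\lceil\sqrt T/G\rceil$ and $T\ge(GM)^2$.*

This pilot needs no knowledge of the variances. Forced exploration of order $\sqrt T$ goes back to Antos et al. [2008].

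### 4.2 HYPERCONTRACTIVE REWARDS

For this class $M=\lceil B(4000C_k^2)^{1/p}\rceil$ is known to the agent, so it can serve as the pilot size. For fixed $k$ we have $M=\tilde O(C_k^{2/p})$.

**Theorem 3** (Pandey and Kumar [2026], Theorems 7 and 8). *Let the rewards be $(k,C_k)$-hypercontractive, and let $p=\min\{1-2/k,1/2\}$. If $T\ge2GM$, then Algorithm 1 with $r=M$ and without line 2 has regret*
$$O\Big(\frac{C_k^2\log^p(GT)\,\|\Sigma\|_2^{2p}}{T^{1+p}}\sum_i\sigma_i^{2-2p}+\frac{GM\|\Sigma\|_2^2}{T^2}\Big).$$

The sum is at most $\|\Sigma\|_1^{2-2p}$, and it equals $\|\Sigma\|_1$ when $k\ge4$.

## 5 LOWER BOUNDS

All the lower bounds come from one lemma. For $D_1\ll D_0$, write $\chi^2(D_1\|D_0)=\mathbb E_{D_0}[(dD_1/dD_0)^2]-1$.

**Lemma 4** (Two instances). *Let $D_0$ and $D_1$ have variances $v$ and $v+\Delta$, where $0<\Delta\le v\le1/2$. In instance $\theta\in\{0,1\}$, let arm 1 have law $D_\theta$. Let the other arms be the same in both instances, with $\sigma_2=1$. If $\delta\in(0,1/4)$ and*
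$$2vT\,\chi^2(D_1\|D_0)\le\log\frac1{4\delta},$$
*then every policy satisfies $\max_\theta\mathbb E_\theta[\mathrm{Reg}]\ge\delta\Delta/(2T)$.*

**Theorem 4** (Pandey and Kumar [2026], Theorems 11 and 12). *Fix $T$, $\sigma\in(0,1/2)$ and $\delta\in(0,1/4)$. Let $a=\sqrt{\log(1/\sigma)}$ in the subgaussian case, and let $a=\sigma^{-2/(k-2)}$ in the case of a bounded $k$-th moment, $k\ge4$. Let*
$$0<\Delta\le\min\Big\{\frac{\sigma^2}{10},\ a\sqrt{\frac{\log(1/(4\delta))}{8T}}\Big\}.$$
*There are centered laws $D_0,D_1$ with variances $\sigma^2$ and $\sigma^2+\Delta$, which are $1$-subgaussian in the first case and have $k$-th moment at most $1.1$ in the second, such that on the instances $(D_\theta,\mathrm{Rademacher})$ every policy satisfies*
$$\max_\theta\mathbb E_\theta[\mathrm{Reg}]\ge\frac{\delta\Delta}{2T}.$$

For $\delta=1/8$ and large $T$, the largest allowed $\Delta$ gives $\Omega(aT^{-3/2})$. This matches Theorem 2(i) and (ii) up to a factor $\sqrt{\log T}$. The original moment bound is the case $k=4$, where $a=1/\sigma$.

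**Theorem 5** (Pandey and Kumar [2026], Theorem 9). *For all $T\ge G\ge2$ and every policy, some instance with $G$ Gaussian arms has*
$$\mathbb E[\mathrm{Reg}]\ge\frac{\|\Sigma\|_1\|\Sigma\|_2}{300\,T^{3/2}}.$$

The original statement displays no constant, but its proof and the summary table of that paper give the bound in $\Omega(\cdot)$ form, as here. The results of this section are proved in Appendix B.

## 6 PROOF OF THE UPPER BOUNDS

*Proof of Lemma 3.* **Budget.** Every plan sums to $T'$, so the loop in line 2 stops. Before line 3, either $m=r$, or $c_i\ge4(m-1)\ge2m$ for all $i$. After line 3, arm $i$ therefore has $t_i=\max\{r,\lceil c_i/2\rceil\}$ samples. The plan $x\in\{c,f\}$ chosen in line 4 has $x_i\ge c_i/2$, so that line leaves arm $i$ with $\max\{r,\lceil x_i\rceil\}\le r+x_i$ samples. These counts sum to at most $Gr+T'=T$.

**Explore.** Put $N_i=\sigma_i^2T'/S\ge n_i^*/2$. We claim that the final coarse plan uses at least $M$ samples of every arm. This is clear if $r\ge M$. Otherwise (b) holds. For $r\le m\le M$, the monotonicity of $n\,w_j(n)$ gives
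$$\bar\sigma_{j,m}^2\le\sigma_j^2+\frac Mm\,w_j(M)\le\frac{5M}{4m}\,\sigma_j^2\quad\text{for all } j,\qquad\text{so}\qquad \mathrm{Plan}_i\ge\frac{4m}{5M}N_i\ge4m .$$
The test in line 2 thus passes for every such $m$, which proves the claim.

**Refine.** By the claim, both $c$ and $f$ are computed from bounds $\bar\sigma_j^2\in[\sigma_j^2,\frac54\sigma_j^2]$. Hence $c_i,f_i\in[\frac45N_i,\frac54N_i]$. It follows that
$$f_i\ge\tfrac45N_i>\tfrac58N_i\ge c_i/2\qquad\text{and}\qquad t_i\ge\max\{M,\tfrac25N_i\}\ge\max\{M,n_i^*/5\}. \tag{4}$$

**Commit.** By (4), line 4 chooses the fine plan. Since $\bar\sigma_{i,t_i}\ge\sigma_i$, the cost is at most
$$\max_i\frac{\sigma_i^2}{f_i}\le\frac{\sum_j\bar\sigma_{j,t_j}^2}{T'}\le\frac{S+\sum_jw_j(t_j)}{T'}.$$
Subtract $S/T$, and use (4), $T'\ge T/2$ and $1/T'-1/T\le2Gr/T^2$. $\square$

*Proof of Theorem 1.* Write $h_i=h(\sigma_i)$. On the event of Lemma 2 we may take
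$$w_i(n)=8\eta_n\sigma_ih_i+16\eta_n^2h_i^2 .$$
This has the required monotonicity because $2p\le1$. For $n\ge M$, (2) gives $4\eta_nh_i\le\sigma_i/10$, and so $w_i(n)\le9\eta_n\sigma_ih_i\le\sigma_i^2/4$. Lemma 3 now yields
$$\mathrm{Reg}\le\frac{18}T\sum_i\sigma_ih_i\,\eta_{n_i^*/5}+\frac{2GrS}{T^2}=1800\cdot5^p\,\Lambda+\frac{2GrS}{T^2}.$$
Every arm is always pulled, so $\mathrm{Reg}\le S$ on every run. The failure event therefore adds at most $S/T^2$ to the expectation. $\square$

*Proof of Theorems 2 and 3 and Corollary 1.* Substituting Lemma 1 into (3) gives the stated leading terms. It remains to check the hypotheses of Theorem 1 and to account for the term $GrS/T^2$.

In Theorem 2, we have $K=0$, condition (b) holds, and $T\ge10MG\ge2Gr$. Since $\sigma_i\le h(\sigma_i)$ and $B\le n_i^*$,
$$\frac{GrS}{T^2}=\frac2T\sum_i\sigma_i^2\,\frac B{n_i^*}\le2\Lambda .$$

In Corollary 1, we have $K=0$, condition (a) holds, and $Gr\le2\sqrt T\le T/2$. Since $(B/n_i^*)^p\ge T^{-1/2}$, we get $GrS/T^2\le2S/T^{3/2}\le2\Lambda$.

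In Theorem 3, condition (a) holds and $K\eta_r\le1/40$. The term $GrS/T^2$ is the second term of the statement. $\square$

**Remark 1.** Lemma 3 accepts any valid confidence bounds of width $An^{-1/2}+A'n^{-\beta}$ with $0<\beta\le1$, which is the form used by Pandey and Kumar. Under (b), one can also plan with $T'=T$ and round the final counts down, as their analysis does. Indeed, (4) then gives $f_i-c_i/2\ge\frac7{40}n_i^*\ge2$, so $\lfloor f_i\rfloor\ge\lceil c_i/2\rceil$. Rounding adds at most $\max_i2\sigma_i^2/f_i^2=O(S^2/(\sigma_{\min}^2T^2))$ to the cost, which is the same lower-order term as in their paper.

## 7 CONCLUSION

The regret bounds for explore-refine-then-commit follow from one observation. Once each variance is known within a constant factor, the regret is governed by the sum of the confidence widths near the optimal allocation. The reward class enters only through the envelope $h$. For subgaussian rewards and for moments of order $k\ge4$, three-point laws with atoms at $0$ and $\pm\Theta(h(\sigma))$ show that this dependence is necessary. As in the original results, a factor $\sqrt{\log T}$ separates the upper and lower bounds in these cases, and we have not addressed the optimal dependence on $G$.

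## References

- A. Antos, V. Grover, and C. Szepesvári. Active learning in multi-armed bandits. In *Algorithmic Learning Theory*, pages 287–302, 2008.
- A. Aznag, R. Cummings, and A. N. Elmachtoub. An active learning framework for multi-group mean estimation. arXiv:2505.14882, 2025.
- A. Aznag, R. Cummings, and A. N. Elmachtoub. A complexity measure for active learning in multi-group mean estimation. arXiv:2606.14690, 2026.
- L. D. Brown and M. G. Low. A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics*, 24(6):2524–2535, 1996.
- S. Bubeck, N. Cesa-Bianchi, and G. Lugosi. Bandits with heavy tail. *IEEE Transactions on Information Theory*, 59(11):7711–7717, 2013.
- A. Carpentier, A. Lazaric, M. Ghavamzadeh, R. Munos, and P. Auer. Upper-confidence-bound algorithms for active learning in multi-armed bandits. In *Algorithmic Learning Theory*, pages 189–203, 2011.
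- O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 48(4):1148–1185, 2012.
- J. C. Duchi and F. Ruan. A constrained risk inequality for general losses. arXiv:1804.08116, 2018.
- P. Hall. Asymptotic theory of triple sampling for sequential estimation of a mean. *Annals of Statistics*, 9(6):1229–1238, 1981.
- T. Lattimore. A scale free algorithm for stochastic bandits with bounded kurtosis. arXiv:1703.08937, 2017.
- S. Pandey and S. Kumar. Explore, refine, then commit: Nearly optimal multi-group mean estimation with active learning. In *Uncertainty in Artificial Intelligence*, PMLR 337:5197–5243, 2026.
- B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics*, 36(1):299–303, 1965.
- Z. Wei, H. Zhong, and X. Li. Exploration-free algorithms for multi-group mean estimation. arXiv:2510.10374, 2025.
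- E. B. Wilson. Probable inference, the law of succession, and statistical inference. *Journal of the American Statistical Association*, 22:209–212, 1927.

## A VARIANCE ESTIMATION

We fix an arm and drop its index.

*Proof of Lemma 1.* In each row $h(s)-Ks$ is nonincreasing, and the last two rows follow at once from Definition 1. For the first two, let $Q$ be the probability measure with density $Y^2/\sigma^2$. Then $\|Y\|_4^4=\sigma^2\,\mathbb E_QY^2$, so we must show that $\mathbb E_QY^2\le h(\sigma)^2$.

For a bounded $k$-th moment with $k\ge4$, Jensen's inequality gives
$$(\mathbb E_QY^2)^{(k-2)/2}\le\mathbb E_Q|Y|^{k-2}\le\mu_k/\sigma^2 ,$$
as required.

In the subgaussian case, expanding Definition 1 at $t=0$ shows that $\sigma\le\nu$. Let $W=Y^2/(8\nu^2)$ and let $\xi$ be an independent standard Gaussian. Then
$$\mathbb Ee^{2W}=\mathbb Ee^{\xi Y/(\sqrt2\nu)}\le\mathbb Ee^{\xi^2/4}=\sqrt2 .$$
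By Jensen's inequality and $W\le e^{W-1}$,
$$e^{\mathbb E_QW}\le\mathbb E_Qe^W=\frac{8\nu^2}{\sigma^2}\,\mathbb E[We^W]\le\frac{8\sqrt2}{e}\cdot\frac{\nu^2}{\sigma^2}\le\Big(\frac{e\nu}\sigma\Big)^2 .$$
Taking logarithms gives $\mathbb E_QY^2\le16\nu^2\log(e\nu/\sigma)$. $\square$

The next proof uses the inequality of von Bahr and Esseen [1965]: independent centered variables $U_j$ satisfy $\mathbb E|\sum_jU_j|^\alpha\le2\sum_j\mathbb E|U_j|^\alpha$ for $1\le\alpha\le2$. For $\alpha=2$ this follows from additivity of the variance.

*Proof of Lemma 2.* Let $\alpha=q/2$, so that $p=1-1/\alpha$. The variable $Z=(X-X')^2/2$ has mean $\sigma^2$, and
$$\|Z-\sigma^2\|_\alpha\le2\|Y\|_q^2+\sigma^2\le3\sigma h(\sigma).$$
A block average $\bar Z$ has $\ell\ge n/(4B)$ terms, and $\mathbb E|\bar Z-\sigma^2|^\alpha\le2\,(3\sigma h(\sigma)\ell^{-p})^\alpha$. By Markov's inequality, with probability at least $15/16$,
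$$|\bar Z-\sigma^2|\le32^{1-p}\cdot3\sigma h(\sigma)\,\ell^{-p}\le\eta_n\sigma h(\sigma).$$
The median can violate this bound only if at least half of the blocks do, which has probability at most $2^B16^{-B/2}=2^{-B}\le1/(GT^3)$. By a union bound, with probability at least $1-T^{-2}$, all arms and all $r\le n\le T$ satisfy
$$|\hat\sigma_n-\sigma|\le\frac{|\hat\sigma_n^2-\sigma^2|}\sigma\le\eta_nh(\sigma).$$

In terms of $g(s)=s-\eta_nh(s)$, this says that $g(\sigma)\le\hat\sigma_n\le g(\sigma)+2\eta_nh(\sigma)$. The left inequality puts $\sigma$ in the set in (1), so $\bar\sigma_n\ge\sigma$. Since $K\eta_n\le1/2$, the function $g(s)-s/2$ is nondecreasing, and in particular (1) is always finite. Any $s\ge\sigma$ in the set therefore satisfies
$$\frac{s-\sigma}2\le g(s)-g(\sigma)\le\hat\sigma_n-g(\sigma)\le2\eta_nh(\sigma).\qquad\square$$

## B LOWER BOUNDS

The change of measure below is the Cauchy–Schwarz step familiar from constrained risk inequalities [Brown and Low, 1996; Duchi and Ruan, 2018].

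*Proof of Lemma 4.* Consider a run with finite cost $\lambda=\max_i\sigma_i^2/n_i$. The numbers $x_i=\lambda n_i-\sigma_i^2$ are nonnegative, and
$$\sum_ix_i=\lambda T-S=T\cdot\mathrm{Reg}.$$
Since $\sigma_1\le\sigma_2=1$,
$$\Big|\frac{n_1}{n_2}-\sigma_1^2\Big|=\frac{|x_1-\sigma_1^2x_2|}{1+x_2}\le T\cdot\mathrm{Reg}.$$
Let $\tau=v+\Delta/2$ and $A=\{n_1>\tau n_2\}$. The regret is then at least $\Delta/(2T)$ on $A$ in instance 0, and on $A^c$ in instance 1. This is trivially true for runs of infinite cost as well.

A run in $A^c$ reads at most $m=\lfloor\tau T\rfloor\le2vT$ rewards of arm 1, so changing later rewards of that arm does not alter the run. Hence $A^c$, and with it $A$, is determined by the first $m$ rewards of arm 1, the rewards of the other arms, and the policy's internal randomness. Only the first of these has a different law in the two instances. If $L$ is the likelihood ratio of those $m$ rewards, then
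$$\mathbb P_1(A)^2=\big(\mathbb E_0[L\mathbf 1_A]\big)^2\le\big(1+\chi^2(D_1\|D_0)\big)^m\,\mathbb P_0(A)\le\frac{\mathbb P_0(A)}{4\delta}.$$
So either $\mathbb P_0(A)\ge\delta$, or $\mathbb P_1(A^c)\ge1/2\ge\delta$. The lemma follows because the regret is nonnegative. $\square$

*Proof of Theorem 4.* Put $u_\theta=\sigma^2+\theta\Delta\le1.1\sigma^2$. In both cases $a^2\ge\log2>2\sigma^2$. Let $D_\theta$ put mass $u_\theta/(2a^2)$ on each of $\pm a$ and the rest on $0$. This law is centered and has variance $u_\theta$. Moreover,
$$\chi^2(D_1\|D_0)=\frac{\Delta^2}{\sigma^2(a^2-\sigma^2)},\qquad\text{so}\qquad 2\sigma^2T\,\chi^2(D_1\|D_0)\le\frac{4T\Delta^2}{a^2}\le\log\frac1{4\delta}.$$
Lemma 4 with $v=\sigma^2$ gives the regret bound.

It remains to check that $X\sim D_\theta$ lies in the stated class. In the moment case, $\mathbb E|X|^k=u_\theta a^{k-2}\le1.1$. In the subgaussian case, $u_\theta e^{a^2}\le1.1\sigma<1$, so for all $j\ge1$,
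$$\mathbb EX^{2j}=u_\theta a^{2j-2}\le u_\theta e^{a^2}(j-1)!\le(2j-1)!!\,.$$
The even moments of $X$ are thus at most those of a standard Gaussian, and its odd moments vanish. Summing the exponential series gives $\mathbb Ee^{tX}\le e^{t^2/2}$. $\square$

*Proof of Theorem 5.* Take $v=1/2$, $\Delta=1/(2\sqrt T)$ and $D_\theta=\mathcal N(0,v+\theta\Delta)$. Let arm 2 be $\mathcal N(0,1)$ and let any further arms be $\mathcal N(0,G^{-2})$. In both instances $\|\Sigma\|_1\le3$ and $\|\Sigma\|_2\le2$. A Gaussian integral gives
$$\chi^2(D_1\|D_0)=(1-\Delta^2/v^2)^{-1/2}-1=(1-1/T)^{-1/2}-1\le1/T,$$
where the last step uses $T\ge2$. Lemma 4 with $\delta=1/(4e)$ shows that one of the instances has expected regret at least $1/(16e\,T^{3/2})$. The theorem follows since $6\cdot16e<300$. $\square$
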